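# A Short Regret Analysis of Thompson Sampling for the MNL-Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Avadhanula, Goyal and Zeevi proposed a Thompson Sampling algorithm for learning which $K$ out of $N$ items to offer to users who follow a multinomial logit (MNL) choice model. They bounded its regret over $T$ periods by $O(\sqrt{NT}\log TK+N\log^2TK)$. We give a short, self-contained proof of this bound for the same algorithm, with the same tuning constants and assumptions. A one-step inequality for the maximum of $K$ Gaussians replaces the analysis of waiting times between optimistic epochs. A single estimate for the square root of an empirical mean supplies all the concentration needed for the estimators.

## 1. Introduction.

In a multi-armed bandit problem, a policy based on upper confidence bounds (UCB) overestimates the best arm with high probability. Its regret is therefore controlled by the estimation errors of the arms it plays. Thompson Sampling (TS) acts on randomly drawn parameters and is optimistic only some of the time. Most of the work in a worst-case analysis of TS goes into the remaining rounds.

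This work is delicate in the MNL-Bandit, a model of assortment selection in retail and advertising. An action is a set of up to $K$ items and its revenue is nonlinear in the unknown parameters, yet the regret bound should contain no power of $K$. Agrawal et al. [2] designed a TS algorithm for this problem, and its regret bound is their main theorem. We derive that theorem from three elementary lemmas. The only outside tool beyond basic probability is Ville's maximal inequality.

## 2. Problem Formulation.

Each item $i\in\{1,\dots,N\}$ has a known revenue $r_i\in[0,1]$ and an unknown weight $v_i\ge0$. The outside option has weight $v_0=1$. A set $S$ of items is *feasible* if $|S|\le K$, and we write $V(S)=\sum_{i\in S}v_i$. A user who is offered $S$ picks $i\in S\cup\{0\}$ with probability $v_i/(1+V(S))$, independently of the past. The expected revenue is then $R(S,\mathbf v)$, where

$$R(S,\mathbf w)=\frac{\sum_{i\in S}r_iw_i}{1+\sum_{i\in S}w_i}.$$

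Let $R^*$ be the maximum of $R(S,\mathbf v)$ over feasible sets, and let $S^*$ be a maximizer of smallest cardinality. The gap of a feasible set is $\Delta(S)=R^*-R(S,\mathbf v)\in[0,1]$. The regret $\mathrm{Reg}(T,\mathbf v)$ is the expected sum of the gaps of the sets offered in the first $T$ periods.

**Outline.** Section 3 discusses earlier work and Section 4 recalls the algorithm. Section 5 states the theorem and the three lemmas. The appendices contain the complete proofs.

## 3. Related Work and Overview of Contribution.

Agrawal et al. [3] introduced the device of repeating an offer until the outside option is chosen. They observed that it yields geometric counts and used it in a UCB policy with regret $\tilde O(\sqrt{NT})$. Chen and Wang [6] proved a lower bound of $\Omega(\sqrt{NT})$ for $K\le N/4$.

The closest work is [2]. Its proof groups epochs into random blocks delimited by optimistic epochs, bounds the moments of the block lengths, and compares samples drawn at different times. Xi et al. [13] adapt that proof to risk criteria. For related models, Oh and Iyengar [10] analyze the use of multiple samples, and Huang et al. [8] analyze a shared Gaussian sample. Those two algorithms are tuned to be optimistic with constant probability.

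Several of our ingredients are known. The monotonicity and Lipschitz properties of the revenue come from [2, 3], and we reprove them in the form we need. Charging non-optimistic samples to optimistic ones under the same history goes back to Agrawal and Goyal [4, 5]; see also Abeille and Lazaric [1]. Inverse moments of the probability of optimism appear in [4] and in Kveton et al. [9]. Tail bounds for the square root of a binomial mean are due to Okamoto [11]. Peeling over sample sizes is standard; see Garivier and Cappé [7].

**Our Contributions.** The theorem belongs to [2], and our contribution is a simpler proof. It differs from the original in three ways.

- It has no blocks or waiting times. The binomial theorem shows that the odds against optimism carry a factor $K^{-2}$, which absorbs every other power of $K$ in the argument. This replaces Lemma 5 and Appendix D.1 of [2].
- One exponential moment of $\sqrt n\,|\sqrt{\hat v}-\sqrt v|$ controls both the estimation error and these odds. This replaces Theorem 2, Lemma 7 and Appendix D.2 of [2].
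- One identity gives both properties of the revenue function.

The argument also settles three points that need care in [2]. Its spacing bound $e^{12}/K+30^{1/p}$ is applied as a bound of order $1/K$. Its Chernoff parameter is allowed to depend on a random sample size. Its revenue lemma assumes nonnegative weights, although Gaussian samples can be negative. These comparisons refer to the arXiv text; we have not examined the proofs in the journal version.

## 4. Algorithm.

The algorithm perturbs all its estimates using one random number, the maximum of $K$ standard Gaussians. It then offers the set that is best for the perturbed estimates until a user picks the outside option. Such a run of periods is an *epoch*.

### 4.1. Challenges and key ideas.

**The probability of optimism can be small.** The leading term of the perturbation has no factor $\sqrt{\log TK}$. The usual confidence event therefore does not make optimism a constant-probability event. We instead bound the expectation of the largest odds against optimism over the whole run.

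**Epochs have unequal lengths.** A non-optimistic epoch may last about $K$ times as long as an optimistic one. We accept this loss and recover it from the factor $K^{-2}$ in the odds.

### 4.2. The TS algorithm with correlated sampling.

The following is Algorithm 2 of [2]. It begins with one epoch for each singleton $\{i\}$. We number the later epochs $\ell=1,2,\dots$. Let $n_i(\ell)$ be the number of epochs before $\ell$ in which $i$ was offered, including its initial epoch, so that $1\le n_i(\ell)\le\ell$. Let $\hat v_i(\ell)$ be the average number of picks of $i$ in those epochs, and put

$$\hat\sigma_i(\ell)=\sqrt{\frac{50\,\hat v_i(\ell)(\hat v_i(\ell)+1)}{n_i(\ell)}}+\frac{75\sqrt{\log TK}}{n_i(\ell)}.$$

Epoch $\ell$ has three steps.

1. Draw $K$ fresh independent standard Gaussians and let $\theta_\ell$ be their maximum. Set $\mu_i(\ell)=\hat v_i(\ell)+\theta_\ell\hat\sigma_i(\ell)$ for all $i$.
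2. Choose a feasible set $S_\ell$ maximizing $R(S,\boldsymbol\mu(\ell))$, with any fixed rule for ties.
3. Offer $S_\ell$ until the outside option is picked, and update the estimates.

The denominators in step 2 are almost surely nonzero. We do not assume that they are positive.

## 5. Regret Analysis

**Assumption 1.** The weights satisfy $v_i\le v_0=1$ for all $i$.

**Theorem 1** (Agrawal et al. [2]). *There is an absolute constant $C$ such that, under Assumption 1 and for $TK\ge2$, the algorithm satisfies*

$$\mathrm{Reg}(T,\mathbf v)\le C\sqrt{NT}\,\log TK.$$

The condition $TK\ge2$ only excludes $\log TK=0$. The statement in [2] has an additional term of order $N\log^2TK$. The two forms are equivalent, since the regret is at most $T$ and $\min\{T,N\log^2TK\}\le\sqrt{NT}\log TK$.

### 5.1. Proof Sketch

Write $\Lambda=\log TK$ and $B=5\sqrt\Lambda$. The symbol $\lesssim$ hides only absolute constants. We assume $S^*\neq\emptyset$, since otherwise every gap is zero. For the analysis, we let the algorithm continue past the horizon with its parameter $T$ unchanged. Let $\mathcal F_\ell$ be the history before $\theta_\ell$ is drawn.

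**Concentration of the estimates.** We measure errors on the square-root scale:

$$Z_i(\ell)=\sqrt{n_i(\ell)}\,\Big|\sqrt{\hat v_i(\ell)}-\sqrt{v_i}\Big|,\qquad Z_i=\max_{\ell\le T}Z_i(\ell).$$

**Lemma 1** (Square-root concentration). *For every item $i$, $\ \mathbb E\,e^{Z_i^2/5}\lesssim\Lambda$.*

**Structural properties of the revenue.** Define a confidence radius $\varepsilon_\ell(S)$ by

$$\delta_i(\ell)=\frac{B}{\sqrt{n_i(\ell)}},\qquad H_\ell(S)=\sum_{i\in S}\big(\delta_i(\ell)^2+\delta_i(\ell)^3\big),\qquad \varepsilon_\ell(S)=\min\Bigg\{1,\ 100\sqrt{\frac{H_\ell(S)}{1+V(S)}}\Bigg\}.$$

We also use two $\mathcal F_\ell$-measurable quantities,

$$z_\ell=0.3\max_{i\in S^*}Z_i(\ell),\qquad d_\ell=\min_{|S|\le K}\big\{\Delta(S)+\varepsilon_\ell(S)\big\}.$$

The first is a threshold for optimism, and the second bounds the cost of missing that threshold. Let $A_\ell\in\mathcal F_\ell$ be the event that $Z_i(\ell)\le B$ for all $i$. Call epoch $\ell$ *typical* if $A_\ell$ holds and $|\theta_\ell|\le B$.

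**Lemma 2** (Gap in a typical epoch). *In a typical epoch $\ell$:*

1. *$\Delta(S_\ell)\le\varepsilon_\ell(S_\ell)+d_\ell$.*
2. *If $\theta_\ell\ge z_\ell$, then $\Delta(S_\ell)\le\varepsilon_\ell(S_\ell)$, and hence $d_\ell\le2\varepsilon_\ell(S_\ell)$.*

**Anti-concentration of the sample.** The last lemma compares the chance of missing a threshold with the chance of just exceeding it.

**Lemma 3** (Odds against optimism). *Let $\theta$ be the maximum of $K$ independent standard Gaussians. For every $z\ge0$,*

$$\mathbb P(\theta<z)\le\rho(z)\,\mathbb P(z\le\theta\le z+1),\qquad\text{where }\rho(z)=4\pi K^{-2}e^{(z+1)^2}.$$

**Combining the lemmas.** The radii $\varepsilon_\ell(S_\ell)$ are summed as for a UCB policy. By Lemmas 2 and 3, the additional cost $d_\ell$ of missing the threshold is, in expectation, at most $2\rho(z_\ell)\varepsilon_\ell(S_\ell)$. Its total is bounded by a product of three factors:

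- the expected length of an epoch, $O(K)$;
- the expected maximum of $\rho(z_\ell)$, which is $O(K^{-3/2}\sqrt\Lambda)$ by Lemma 1;
- the sum of the radii, which is $O(\sqrt{\Lambda NKT})$ on every sample path.

The powers of $K$ cancel, leaving $O(\Lambda\sqrt{NT})$. Appendix D gives the details.

## 6. Conclusion.

The regret bound of [2] can be proved one epoch at a time. The proof also isolates the roles of the algorithm's two design choices. Sharing one sample across items reduces optimism to crossing a scalar threshold. Taking the maximum of $K$ Gaussians makes the odds of missing that threshold small enough to pay for long epochs.

## Appendix A. Concentration of the estimates

We use Ville's inequality [12]: if $(M_\ell)_{\ell\ge1}$ is a nonnegative supermartingale with $\mathbb EM_1\le1$, then $\mathbb P(\sup_\ell M_\ell\ge y)\le1/y$ for all $y>0$.

*Proof of Lemma 1.* Fix $i$ and omit it from the notation. If $v=0$ then $Z=0$, so assume $v>0$.

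Consider an epoch in which $i$ is offered, and condition on the past and on the offered set. Among the picks that fall in $\{0,i\}$, each equals $i$ with probability $v/(1+v)$, independently of the others. The number $X$ of picks of $i$ in the epoch is therefore geometric, with $\mathbb Es^X=1/(1+v-vs)$ for $0<s<(1+v)/v$.

Fix $a>0$, and put $u=\sqrt{v/a}$ and $\lambda=(1-u)/(1+v)<1$. Since $e^\lambda\le\frac1{1-\lambda}=\frac{1+v}{v+u}$, we have

$$\mathbb Ee^{\lambda X}\le\frac{v+u}{(1+v)u}=1+\lambda\sqrt{av}\le e^{\lambda\sqrt{av}}.$$

Thus $M_\ell=\exp\{\lambda n(\ell)(\hat v(\ell)-\sqrt{av})\}$ is a supermartingale with $\mathbb EM_1\le1$. The sign of $\lambda$ is that of $a-v$. So whenever $a$ lies between $v$ and $\hat v(\ell)$,

$$\lambda\big(\hat v(\ell)-\sqrt{av}\big)\ge\lambda\big(a-\sqrt{av}\big)=\frac{(\sqrt a-\sqrt v)^2}{1+v}\ge\frac{(\sqrt a-\sqrt v)^2}{2}.$$

For each $m\ge1$, Ville's inequality now gives

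$$\mathbb P\big(\exists\ell:\ n(\ell)\ge m\text{ and }a\text{ lies between }v\text{ and }\hat v(\ell)\big)\le e^{-m(\sqrt a-\sqrt v)^2/2}.\tag{1}$$

Suppose $Z(\ell)>x>0$ for some $\ell\le T$. Let $m\le T$ be the power of two with $m\le n(\ell)<2m$. Then $|\sqrt{\hat v(\ell)}-\sqrt v|>x/\sqrt{2m}$, so the event in (1) occurs for one of the values $\sqrt a=\sqrt v\pm x/\sqrt{2m}$, and that value is positive. A union bound over $m$ and the sign yields

$$\mathbb P(Z>x)\le2(1+\log_2T)\,e^{-x^2/4}.$$

Hence $\mathbb Ee^{Z^2/5}\le1+2(1+\log_2T)\int_1^\infty y^{-5/4}\,dy\lesssim\Lambda$. $\square$

## Appendix B. Structural properties of the revenue

The definition of $R$ gives $\sum_{i\in S}(r_i-R(S,\mathbf v))v_i=R(S,\mathbf v)$. Consequently, for every real vector $\mathbf w$ for which $R(S,\mathbf w)$ is defined,

$$\Big(1+\sum_{i\in S}w_i\Big)\big(R(S,\mathbf w)-R(S,\mathbf v)\big)=\sum_{i\in S}\big(r_i-R(S,\mathbf v)\big)(w_i-v_i).\tag{2}$$

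*Proof of Lemma 2.* We omit the index $\ell$, except in $S_\ell$.

**Part 1.** In a typical epoch, $|\sqrt{\hat v_i}-\sqrt{v_i}|\le\delta_i$. Together with $v_i\le1$, this implies

$$|\hat v_i-v_i|\le2\delta_i\sqrt{v_i}+\delta_i^2,\qquad \sqrt{\hat v_i(\hat v_i+1)}\le\sqrt{\hat v_i}+\hat v_i\le3\sqrt{v_i}+\delta_i+2\delta_i^2.$$

Since $|\theta|\hat\sigma_i\le B\hat\sigma_i=\delta_i\sqrt{50\hat v_i(\hat v_i+1)}+15\delta_i^2$, we obtain

$$|\mu_i-v_i|\le25\big(\delta_i\sqrt{v_i}+\delta_i^2+\delta_i^3\big).$$

Let $S$ be a feasible set with $\varepsilon(S)<1$, so that $H(S)\le1+V(S)$. By Cauchy–Schwarz,

$$\sum_{i\in S}|\mu_i-v_i|\le25\Big(\sqrt{V(S)H(S)}+H(S)\Big)\le50\sqrt{(1+V(S))H(S)}=\frac{1+V(S)}2\,\varepsilon(S).$$

In particular, $1+\sum_{i\in S}\mu_i\ge(1+V(S))/2$. As $|r_i-R(S,\mathbf v)|\le1$, identity (2) shows that

$$|R(S,\boldsymbol\mu)-R(S,\mathbf v)|\le\varepsilon(S)\qquad\text{whenever }\varepsilon(S)<1.\tag{3}$$

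Now every feasible $S$ satisfies $\Delta(S_\ell)\le\varepsilon(S_\ell)+\Delta(S)+\varepsilon(S)$. This is trivial if either radius equals $1$. Otherwise it follows from (3) and $R(S_\ell,\boldsymbol\mu)\ge R(S,\boldsymbol\mu)$. Minimizing over $S$ proves part 1.

**Part 2.** Let $i\in S^*$. Squaring $\sqrt{v_i}\le\sqrt{\hat v_i}+Z_i(\ell)/\sqrt{n_i}$ and using $Z_i(\ell)\le B$, we get

$$v_i-\hat v_i\le Z_i(\ell)\Big(2\sqrt{\hat v_i/n_i}+B/n_i\Big)\le0.3\,Z_i(\ell)\,\hat\sigma_i\le\theta\hat\sigma_i.$$

Thus $\mu_i\ge v_i$. We also have $r_i>R^*$. Indeed, setting the weight of $i$ to zero strictly lowers the revenue of $S^*$, by minimality, and by (2) the change has the sign of $-(r_i-R^*)v_i$.

Identity (2) with $\mathbf w=\boldsymbol\mu$ now gives $R^*\le R(S^*,\boldsymbol\mu)\le R(S_\ell,\boldsymbol\mu)$. Therefore $\Delta(S_\ell)\le\varepsilon(S_\ell)$, by (3) if $\varepsilon(S_\ell)<1$ and trivially otherwise. Taking $S=S_\ell$ in the definition of $d$ gives $d\le2\varepsilon(S_\ell)$. $\square$

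## Appendix C. Anti-concentration of the sample

*Proof of Lemma 3.* Let $\Phi$ be the standard Gaussian distribution function. On $[z,z+1]$, its density is at least $q=(2\pi)^{-1/2}e^{-(z+1)^2/2}$. Hence $\Phi(z+1)/\Phi(z)\ge1+q$. Since $q\le1$,

$$\frac{\mathbb P(z\le\theta\le z+1)}{\mathbb P(\theta<z)}=\Big(\frac{\Phi(z+1)}{\Phi(z)}\Big)^K-1\ge Kq+\binom K2q^2\ge\frac{K^2q^2}2=\frac1{\rho(z)}.\qquad\square$$

## Appendix D. Proof of Theorem 1

We may assume $N\le T$, since otherwise the regret is at most $T\le\sqrt{NT}$. Write $\varepsilon_\ell=\varepsilon_\ell(S_\ell)$. All sums and maxima over $\ell$ run from $1$ to $T$.

**Decomposition.** The initial epochs have expected total length $\sum_i(1+v_i)\le2N$. Since gaps lie in $[0,1]$, the regret is at most $2N$ plus the regret in the $T$ periods that follow them. Let $D_\ell$ be the number of those periods that belong to epoch $\ell$. The full length of that epoch is geometric with mean $1+V(S_\ell)$, so

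$$\sum_\ell D_\ell=T,\qquad\mathbb E[D_\ell\mid\mathcal F_\ell,\theta_\ell]\le1+V(S_\ell)\le2K.\tag{4}$$

By Lemma 1, Markov's inequality and the Gaussian tail bound,

$$\mathbb P(\text{some epoch }\ell\le T\text{ is not typical})\lesssim N\Lambda e^{-B^2/5}+TKe^{-B^2/2}\lesssim1/T.$$

This event contributes $O(1)$ to the regret. Lemma 2 therefore gives

$$\mathrm{Reg}(T,\mathbf v)\le2N+O(1)+\underbrace{\mathbb E\sum_\ell D_\ell d_\ell\mathbf 1\{A_\ell,\ \theta_\ell<z_\ell\}}_{\mathrm{Reg}_1}+\underbrace{\mathbb E\sum_\ell D_\ell\varepsilon_\ell}_{\mathrm{Reg}_2}.\tag{5}$$

**Bounding $\mathrm{Reg}_1$.** The history $\mathcal F_\ell$ determines $A_\ell$, $d_\ell$ and $z_\ell$, and is independent of $\theta_\ell$. On $A_\ell$ we have $z_\ell+1\le0.3B+1\le B$, so the epoch is typical whenever $z_\ell\le\theta_\ell\le z_\ell+1$. Apply Lemma 3 conditionally on $\mathcal F_\ell$, and then part 2 of Lemma 2:

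$$\mathbb E\big[d_\ell\mathbf 1\{A_\ell,\ \theta_\ell<z_\ell\}\big]\le\mathbb E\big[\rho(z_\ell)\,d_\ell\mathbf 1\{A_\ell,\ z_\ell\le\theta_\ell\le z_\ell+1\}\big]\le2\,\mathbb E\big[\rho(z_\ell)\,\varepsilon_\ell\big].$$

With (4), this yields

$$\mathrm{Reg}_1\le4K\,\mathbb E\Big[\Big(\max_\ell\rho(z_\ell)\Big)\sum_\ell\varepsilon_\ell\Big].\tag{6}$$

For the maximum, use $(0.3x+1)^2\le x^2/10+10$, then Jensen's inequality and Lemma 1:

$$\mathbb E\max_\ell\rho(z_\ell)\lesssim K^{-2}\,\mathbb E\max_{i\in S^*}e^{Z_i^2/10}\le K^{-2}\Big(\sum_{i\in S^*}\mathbb Ee^{Z_i^2/5}\Big)^{1/2}\lesssim K^{-3/2}\sqrt\Lambda.\tag{7}$$

For the sum, note that $\varepsilon_\ell\lesssim\sum_{i\in S_\ell}\delta_i(\ell)$. This is clear if one of these $\delta_i(\ell)$ exceeds $1$. Otherwise it follows from $H_\ell(S_\ell)\le2\sum_{i\in S_\ell}\delta_i(\ell)^2$.

Let $T_i$ be the number of epochs $\ell\le T$ with $i\in S_\ell$. In those epochs $n_i(\ell)$ takes the values $1,\dots,T_i$, and $\sum_iT_i\le KT$. So on every sample path,

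$$\sum_\ell\varepsilon_\ell\lesssim\sum_{i=1}^N\sum_{n=1}^{T_i}\frac B{\sqrt n}\le2B\sum_{i=1}^N\sqrt{T_i}\lesssim\sqrt{\Lambda NKT}.\tag{8}$$

Substituting (8) and then (7) into (6) gives $\mathrm{Reg}_1\lesssim\Lambda\sqrt{NT}$.

**Bounding $\mathrm{Reg}_2$.** By (4), the definition of the radius, and the same enumeration of the values of $n_i(\ell)$,

$$\mathbb E\sum_\ell D_\ell\varepsilon_\ell^2\lesssim\mathbb E\sum_\ell H_\ell(S_\ell)\le N\sum_{n=1}^T\Big(\frac{B^2}n+\frac{B^3}{n^{3/2}}\Big)\lesssim N\Lambda^2.$$

Since $\sum_\ell D_\ell=T$, Cauchy–Schwarz gives

$$\mathrm{Reg}_2\le\Big(T\,\mathbb E\sum_\ell D_\ell\varepsilon_\ell^2\Big)^{1/2}\lesssim\Lambda\sqrt{NT}.$$

Finally, $N\le\sqrt{NT}$ and $\Lambda\ge\log2$, so every term in (5) is $O(\Lambda\sqrt{NT})$. $\square$
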